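# A Sharp Extension of the Carr–Ravi Theorem on 2-Edge Connected Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carr and Ravi obtained their $\frac43$ bound for half-integral solutions of the 2-Edge Connected Subgraph Problem from a stronger statement. After any one edge is deleted from a 4-regular 4-edge connected graph, the vector with value $\frac23$ on the remaining edges is still a convex combination of 2-edge connected spanning subgraphs. We ask how many edges can be deleted in this way, assuming, as one must, that the remaining graph is 3-edge connected.

The answer is three. More generally, the everywhere-$\frac23$ vector is such a convex combination in every 3-edge connected graph with at most six vertices of odd degree, and this fails with eight. We also extend the one-edge theorem to every even connectivity $k$. In a $(k+1)$-edge connected graph with at most two vertices of odd degree, the everywhere-$\frac{k}{k+1}$ vector is a convex combination of $k$-edge connected spanning subgraphs.

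## 1 Introduction

The $k$-Edge Connected Subgraph Problem asks for a cheapest network that stays connected when any $k-1$ of its links fail. A standard way to bound the optimum for all cost functions at once is to write a fractional vector as a convex combination of feasible networks. We study when this can be done for the simplest fractional solution, without scaling it up.

### 1.1 Formulation

Graphs may have parallel edges and loops. For a vertex set $S$ of a graph $G=(V,E)$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $d(S)=|\delta(S)|$. The cut $\delta(S)$ is *trivial* if one of its shores is a single vertex. A vertex is *odd* or *even* according to its degree, so $d(S)$ has the parity of the number of odd vertices in $S$. A one-vertex graph is $k$-edge connected for every $k$. Subgraphs in convex combinations are spanning and use each edge at most once. We write $\chi^H$ for the incidence vector of $H$.

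The linear programming relaxation of the problem is

$$\begin{array}{lll}\text{minimize} & c\cdot x &\\ \text{subject to} & x(\delta(S))\ge k & \text{for all } \emptyset\ne S\subsetneq V,\\ & 0\le x_e\le 1 & \text{for all } e\in E.\end{array}\tag{1}$$

The vector $\frac{k}{k+1}\chi^E$ is feasible for (1) exactly when $G$ is $(k+1)$-edge connected. We call such a graph *good* (for $k$) if there is a convex combination

$$\frac{k}{k+1}\chi^E=\sum_i\lambda_i\chi^{H_i}\tag{2}$$

of $k$-edge connected subgraphs $H_i$. If $G$ has a cut with $k+1$ edges, no smaller constant is possible in (2).

### 1.2 Our results and their significance

Carr and Ravi [3] proved that $G-e$ is good for $k=2$ whenever $G$ is 4-regular and 4-edge connected and $e$ is any edge. They deleted $e$ to make an induction work. We ask how far such deletions can go. Each deletion creates at most two odd vertices, and our main result is stated in those terms.

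**Theorem 1.** *If $G=(V,E)$ is 3-edge connected and has at most six odd vertices, then $\frac23\chi^E$ is a convex combination of 2-edge connected subgraphs. There is a 3-edge connected graph with eight odd vertices for which this is false.*

In a 4-regular graph every cut is even. So deleting at most three edges from a 4-regular 4-edge connected graph leaves a 3-edge connected graph, unless two of them lie in a common 4-edge cut. This gives the following answer, whose last assertion is proved in Section 2.1.

**Corollary 1.** *Let $G=(V,E)$ be 4-regular and 4-edge connected, and let $D\subseteq E$ with $|D|\le3$. Then $\frac23\chi^{E\setminus D}$ is a convex combination of 2-edge connected subgraphs if and only if no 4-edge cut contains two edges of $D$. For $|D|=4$, such a combination may fail to exist even when $G-D$ is 3-edge connected.*

Thus, for up to three deleted edges, the cut constraints are the only obstruction. Suppose that $G$ has $2x^*_e$ copies of each edge $e$, where $x^*$ is a half-integral subtour solution. For every set $D$ meeting the condition of the corollary, some 2-edge connected subgraph of $G$ then costs at most $\frac43c\cdot x^*-\frac23c(D)$. This is an additive improvement, and we make no claim about the worst-case ratio.

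Our second result shows that the one-edge theorem is not special to connectivity two.

**Theorem 2.** *Let $k\ge2$ be even. If $G=(V,E)$ is $(k+1)$-edge connected and has at most two odd vertices, then $\frac{k}{k+1}\chi^E$ is a convex combination of $k$-edge connected subgraphs.*

In particular, let $r\ge4$ be even, let $G$ be Eulerian and $r$-edge connected, and let $e$ be any edge. Then $G-e$ has an $(r-2)$-edge connected spanning subgraph of cost at most $\frac{r-2}{r-1}c(E\setminus\{e\})$. The conclusion of Theorem 2 fails for every odd $k$.

### 1.3 Related work

The closest earlier results are those of Carr and Ravi [3] and of Boyd et al. [1]. The latter reproved the one-edge theorem using a splitting-off theorem and made the resulting cost bound algorithmic. Both papers treat $k=2$ and one deleted edge. We know of no earlier work on deleting more.

With no restriction on the odd vertices, larger constants are needed. For 3-edge connected graphs, Boyd and Legault [2] obtained $\frac45$, Legault [9] gave $\frac79$, and Haddadan and Newman [6] obtained $\frac78$ in polynomial time. DeVos, Johnson and Seymour [4] showed, for even $k$, that the edges of a $(k+1)$-edge connected graph can be partitioned into sets whose individual deletion preserves $k$-edge connectivity, with the number of sets depending only on $k$. Nutov [11] obtained the constant $\frac k{k+1}$ for even $k$ when $k$-edge connectivity is relaxed to minimum degree $k$.

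For even $r$, Kumar and Swamy [8] round a fractionally $r$-edge connected vector to an $(r-2)$-edge connected subgraph at no extra cost. Applied directly to an $r$-regular graph, this guarantees no saving. It is conjectured that a loss of one unit of connectivity suffices, and Fu, Klein and Koh [5] proved the case from three to two. For $(r-2)$-edge connected subgraphs of $r$-edge connected graphs, that conjecture would give the constant $\frac{r-1}{r}$. For Eulerian graphs and even $r$, Theorem 2 gives a smaller constant unconditionally.

Our gluing and splitting reductions extend those of [3, 1]. Gluing along 3-edge cuts also appears in [2, 6, 9]. Jin, Klein and Williamson [7] propagate distributions of boundary patterns through nested 4-edge cuts for the half-integral TSP, and our Lemma 3 is in the same spirit.

## 2 Motivation

We first give the examples that limit our theorems. We then examine a minimal counterexample. This proves Theorem 2 and reduces Theorem 1 to four configurations.

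### 2.1 The Limits of the Bound

The *Wagner graph* consists of a cycle on $\mathbb Z_8$ and the four diagonals $\{i,i+4\}$. It is cubic and 3-edge connected. Suppose that it satisfies (2) with $k=2$. The $H_i$ have eight edges on average, so they are all Hamilton cycles. They have $\frac83$ diagonals on average, so one of them is the complement of a perfect matching $M$ with at most one diagonal.

The matching $M$ cannot have exactly one diagonal, since removing the ends of a diagonal cuts the cycle into two paths with three vertices each. Hence $M$ consists of alternate edges of the cycle. Its complement is then two 4-cycles, a contradiction.

This proves the second assertion of Theorem 1. Adding a set $D$ of four edges parallel to the diagonals gives a 4-regular 4-edge connected graph, which proves the last assertion of Corollary 1.

For odd $k$, replace each edge of a cycle of length $n\ge3$ by $\frac{k+1}2$ parallel edges. This graph is $(k+1)$-edge connected and has no odd vertex. Any two edges lie in a common $(k+1)$-edge cut, so each $H_i$ omits at most one edge. But (2) requires an average of $n/2$ omitted edges.

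### 2.2 A Strategy for Proving Theorems 1 and 2

Fix an even $k\ge2$. Call $F\subseteq E$ *removable* if $G-F$ is $k$-edge connected. Subsets of removable sets are removable. Hence $G$ is good if and only if there is a random removable set $F$ with

$$\Pr[e\in F]\ge\frac1{k+1}\quad\text{for all } e\in E.\tag{3}$$

A removable set contains at most one edge of any $(k+1)$-edge cut. Under (3), it therefore contains exactly one, and that edge is uniformly distributed.

*Splitting off* two edges $su,sv$ means replacing them by a new edge $uv$. We use the following theorem.

**Proposition 1 (Mader [10]).** *Let $s$ be a vertex of a connected graph, incident with no loop or bridge, whose degree is $2$ or at least $4$. Then some two edges at $s$ can be split off without changing the maximum number of edge-disjoint paths between any two vertices other than $s$.*

Fix $t\ge2$. A *minimal counterexample* is a $(k+1)$-edge connected graph with at most $t$ odd vertices that is not good, chosen with $|V|+|E|$ minimum.

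**Lemma 1.** *A minimal counterexample $G$ has the following properties.*

*(a) It has no loops and at least three vertices, and every degree is $k+1$ or $k+2$.*

*(b) It has an odd vertex.*

*(c) Every $(k+1)$-edge cut is trivial.*

*(d) Every odd vertex has at least two distinct odd neighbors.*

*Proof.* (a) A loop can always be added to $F$. A graph with one vertex is good. With two vertices, we keep $k$ of the parallel edges uniformly at random.

If a vertex has degree at least $k+3$, split off two of its edges by Proposition 1. The resulting graph is smaller and $(k+1)$-edge connected, and it has the same odd vertices, so it is good. Whenever its random set contains the new edge, replace that edge by the two original edges. This gives (3) for $G$.

(b) If there is no odd vertex, every cut is even. Then $G-e$ is $(k+1)$-edge connected and has two odd vertices, so it is good. Adding $e$ to its random set gives (3) for $G$.

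(c) Suppose that $\delta(S)$ is a non-trivial $(k+1)$-edge cut. Each shore contains an odd vertex, so contracting either shore gives a smaller graph with at most $t$ odd vertices. Both contractions are good. Each of their random sets contains one uniformly distributed edge of $\delta(S)$. Couple the two sets so that they contain the same one, let $F$ be their union, and let $H=G-F$.

A cut that divides at most one of $S$ and $V\setminus S$ is a cut of a contraction, so it has at least $k$ edges of $H$. Now consider a cut that divides both. Exactly $k$ edges of $H$ leave $S$, so one of the two parts of $S$ meets at most $k/2$ of them. That part has at least $k/2$ edges of $H$ to the other part of $S$. The same holds in $V\setminus S$. Thus $F$ is removable, and it satisfies (3).

(d) Suppose that an odd vertex $s$ has at most one odd neighbor. If it has one, call it $u$. Let $m\ge0$ be the number of edges from $s$ to $u$. By (a) and connectivity, $m<k+1$. Choose $e=sv$ uniformly from the other $k+1-m$ edges at $s$. The vertex $v$ is even.

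By (c), the only $(k+1)$-edge cut containing $e$ is $\delta(s)$. So in $G-e$, any two vertices other than $s$ are joined by $k+1$ edge-disjoint paths. The degree of $s$ is now $k$, which is even. Apply Proposition 1 until $s$ is isolated, and then delete $s$. No bridge occurs during this process, since every cut other than $\delta(s)$ keeps at least $k+1$ edges.

The resulting graph $G'$ is $(k+1)$-edge connected. Its odd vertices are those of $G$, with $v$ in place of $s$. Hence it has a random removable set $F'$ satisfying (3).

No two edges $su$ were split off together, since that would leave at most $k-1$ edges in the cut around $u$. The $m$ edges $su$ thus give $m$ distinct edges of the $(k+1)$-edge cut around $u$ in $G'$. The set $F'$ contains at most one of them, each with probability $\frac1{k+1}$. If it contains one, let $g$ be the corresponding edge $su$. Otherwise let $g=e$. Put

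$$F=(F'\cap E)\cup\{g\}.$$

Every new edge of $G'-F'$ has both of its original edges in $G-F$. So every cut separating two vertices other than $s$ has at least $k$ edges in $G-F$. The cut $\delta(s)$ has exactly $k$. Thus $F$ is removable.

Condition (3) holds for the edges not at $s$ and for the edges $su$. Every other edge at $s$ belongs to $F$ with probability

$$\frac1{k+1-m}\Big(1-\frac m{k+1}\Big)=\frac1{k+1}.$$

So $G$ is good, a contradiction. ∎

*Proof of Theorem 2.* By Lemma 1(b) and (d), a minimal counterexample has at least three odd vertices. Hence none exists for $t=2$. ∎

### 2.3 The Remaining Configurations

The reduction in Lemma 1(d) moves an odd vertex to an even neighbor. It stops when the odd vertices block one another. From now on, $k=2$, $t=6$, and $G$ is a minimal counterexample. Let $T$ be its set of odd vertices, which all have degree three, and let $X=V\setminus T$. Then

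$$d(W)\text{ is even and at least }4\quad\text{for all }\emptyset\ne W\subseteq X.\tag{4}$$

Let $\Theta(\ell_1,\ell_2,\ell_3)$ be the graph formed by three internally disjoint paths of the given lengths between two vertices.

**Lemma 2.** *The set $X$ is nonempty, and $G[T]$ is a 4-cycle, $\Theta(2,2,3)$, $\Theta(1,3,3)$, or a 6-cycle.*

*Proof.* The graph $G[T]$ is simple, because two odd vertices joined by parallel edges would form the shore of a cut with at most two edges. It has minimum degree at least two, so $|T|\in\{4,6\}$.

If $X$ is empty, then $G$ is $K_4$, $K_{3,3}$, or the triangular prism. The prism violates Lemma 1(c). The other two graphs are Hamiltonian and edge-transitive, so a uniformly random Hamilton cycle shows that they are good.

Hence $X\neq\emptyset$, and $3|T|-2|E(G[T])|=d(X)\ge4$. Also, $G[T]$ has no triangle, since a triangle would be a shore of a non-trivial 3-edge cut. If $|T|=4$, then $G[T]$ is a 4-cycle. If $|T|=6$, then $G[T]$ has six or seven edges and has no two vertex-disjoint cycles. With six edges it is a 6-cycle. With seven it is a graph $\Theta(\ell_1,\ell_2,\ell_3)$ whose lengths sum to seven, and only the two listed choices are simple and triangle-free. ∎

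## 3 The Proof of Theorem 1

We contract sets of even vertices, choose subgraphs of the contracted graph, and then expand the sets again. Call $Y\subseteq X$ *tight* if $d(Y)=4$. For $K\subseteq\delta(Y)$ with $|K|\ge2$, a spanning subgraph $J$ of $G[Y]$ *fits* $K$ if it is connected and, for each bridge of $J$, one side of the bridge meets exactly one edge of $K$. A subgraph that fits a pair also fits every triple containing that pair.

Suppose that $Y$ is contracted to a vertex $y$ of a 2-edge connected graph $H$, and that the edges of $H$ at $y$ are those of $K$. If $J$ fits $K$, then *expanding* $y$ to $J$ preserves 2-edge connectivity. Indeed, every cycle of $H$ extends through the connected graph $J$. Given a bridge of $J$, let $f$ be the only edge of $K$ on one of its sides. The extension of a cycle through $f$ then contains that bridge. This argument depends only on the ends in $Y$ of the edges of $K$.

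A *pairing* is a partition of $\delta(Y)$ into two pairs. It *splits* $Y$ if $Y$ has a partition into sets $L,R$, joined by exactly two edges, with one pair incident to $L$ and the other to $R$. In that case $L$ and $R$ are tight. If some pairing splits $Y$, fix one such pairing and call it *exceptional*. Otherwise no pairing is exceptional. For a random subgraph $J$, let $\bar J$ denote its expected incidence vector.

**Lemma 3.** *Let $Y$ be tight. In each part below, the stated random subgraphs of $G[Y]$ exist, with the inequality holding on every edge.*

*(a) For $f\in\delta(Y)$: subgraphs $J_1,J_2,J_3$ that fit the three pairs in $\delta(Y)\setminus\{f\}$ respectively, with $\bar J_1+\bar J_2+\bar J_3\le2$.*

*(b) If $\{Q,Q'\}$ is exceptional and $\{P,P'\}$ is another pairing: subgraphs $J_P,J_{P'},J_Q,J_{Q'}$ that fit the indicated pairs, such that $J_Q$ and $J_{Q'}$ also fit $\delta(Y)$ and*

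$$\bar J_P+\bar J_{P'}+\tfrac12\bar J_Q+\tfrac12\bar J_{Q'}\le2.$$

*(c) If $\{P,P'\}$ is not exceptional: subgraphs $J_1,J_2,J_3$ that fit $P$, $P'$ and $\delta(Y)$ respectively, with $\bar J_1+\bar J_2+\bar J_3\le2$.*

*Proof.* (a) Contract $V\setminus Y$ and delete $f$. By (4), the result is 3-edge connected with two odd vertices, so Theorem 2 applies. Its random subgraph uses a uniformly distributed pair of edges at the contracted vertex. Condition on that pair and delete the contracted vertex. What remains fits the pair.

Averaging (a) over the four choices of $f$ gives a useful consequence. For each of the six pairs $P\subseteq\delta(Y)$ there is a random subgraph $Y[P]$ fitting $P$, such that

$$\sum_P\overline{Y[P]}\le4.\tag{5}$$

(b) Let $Q=\{f_1,f_2\}$ be incident to $L$ and $Q'=\{f_3,f_4\}$ to $R$, with $P=\{f_1,f_3\}$ and $P'=\{f_2,f_4\}$. Let $p,q$ be the edges between $L$ and $R$. Apply (5) to $L$ and to $R$, choose $g\in\{p,q\}$ uniformly, and set

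$$\begin{aligned}J_P&=L[f_1,g]+g+R[g,f_3], & J_Q&=L[f_1,f_2]+p+q+R[p,q],\\ J_{P'}&=L[f_2,g]+g+R[g,f_4], & J_{Q'}&=L[p,q]+p+q+R[f_3,f_4].\end{aligned}$$

All four graphs are connected. Each bridge of $J_P$ separates $f_1$ from $f_3$, and similarly for $J_{P'}$. In $J_Q$, the edges $p,q$ and all bridges of $R[p,q]$ lie on a cycle. A bridge of $J_Q$ therefore lies in $L$, separates $f_1$ from $f_2$, and has all of $R$ on one side. So $J_Q$ fits both $Q$ and $\delta(Y)$. The argument for $J_{Q'}$ is symmetric.

In the required sum, each of the six subgraphs of $L$, and each of the six of $R$, has weight $\frac12$. The edges $p,q$ each have total weight $2$. The inequality follows from (5).

(c) If there is an exceptional pairing, use (b), choosing $J_3$ from $J_Q,J_{Q'}$ with equal probabilities. Otherwise consider any cut of $G[Y]$. One shore meets $j\le2$ edges of $\delta(Y)$. By (4), the cut has at least $4-j$ edges and has the parity of $j$. It cannot have exactly two edges, since no pairing splits $Y$.

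Thus $G[Y]$ is 3-edge connected. It has at most four odd vertices, so it is good by the minimality of $G$. Its random 2-edge connected subgraph serves as each of $J_1,J_2,J_3$. ∎

Call a coloring of $\delta(Y)$ with three available colors *acceptable* if all three colors appear, or if its color classes form a non-exceptional pairing. For an acceptable coloring there are random subgraphs $J_1,J_2,J_3$ such that

$$J_j\text{ fits the set of edges of }\delta(Y)\text{ not colored }j,\qquad \bar J_1+\bar J_2+\bar J_3\le2.\tag{6}$$

When all colors appear, this is Lemma 3(a) with $f$ an edge of the repeated color. Otherwise it is Lemma 3(c).

These tools suffice for the first three configurations. For the 6-cycle we also need *6-sets*, that is, sets $Z\subseteq X$ with $d(Z)=6$. For $\emptyset\ne W\subsetneq Z$, let $I(W)=\delta(W)\cap\delta(Z)$, and let $d_Z(W)$ be the number of edges between $W$ and $Z\setminus W$. Applying (4) to both shores gives

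$$d_Z(W)\equiv|I(W)|\pmod 2,\qquad d_Z(W)\ge4-\min\{|I(W)|,\,6-|I(W)|\}.\tag{7}$$

So $G[Z]$ is connected. A bridge of $G[Z]$ divides $Z$ into two tight sets, each meeting three edges of $\delta(Z)$. A 2-edge cut of $G[Z]$ has a tight shore $W$ with $|I(W)|=2$, and we then call $I(W)$ a *tight pair* of $Z$. To *link* two edges of $\delta(Z)$ means to add to $G[Z]$ a new edge between their ends in $Z$.

**Lemma 4.** *Let $Z$ be a 6-set such that $G[Z]$ has no bridge.*

*(a) Each tight pair $P$ has a unique maximal tight set $Y_P\subseteq Z$ with $I(Y_P)=P$. Distinct tight pairs are disjoint, and so are their sets $Y_P$.*

*(b) If $\delta(Z)$ is partitioned into three pairs, none of them tight, then linking two of these pairs gives a good graph.*

*Proof.* (a) Let $W,W'\subseteq Z$ be intersecting tight sets with $|I(W)|=|I(W')|=2$. Their union is not $Z$. Submodularity gives $d_Z(W\cap W')+d_Z(W\cup W')\le4$, and both terms equal two because there is no bridge. By (7), $|I(W\cap W')|=2$. Hence $I(W)=I(W')$ and $W\cup W'$ is tight. All the assertions follow.

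(b) The two edges of a tight pair lie in different parts of the partition, and at least one of these parts is linked. So a new edge crosses each 2-edge cut of $G[Z]$. The resulting graph is 3-edge connected and has at most two odd vertices, so Theorem 2 applies. ∎

**Lemma 5.** *Let $Z$ be a 6-set such that $G[Z]$ has no bridge, and suppose that it has three tight pairs $P_j$, $j\in\mathbb Z_3$. Form $G_j$ from $G[Z]$ by linking the two edges of $P_{j+1}$ to the two edges of $P_{j-1}$, using either bijection. Then there are random sets $F_j\subseteq E(G[Z])$, with $F_j$ removable in $G_j$, such that $\sum_j\Pr[e\in F_j]\ge1$ for every edge $e$ of $G[Z]$.*

*Proof.* We use induction on $|Z|$. Contract each $Y_j=Y_{P_j}$ to a vertex $y_j$. Give $P_j$ color $j$. We will name the other two edges of $\delta(Y_j)$ as $p_j,q_j$ and give them colors $j+1,j-1$ respectively. This coloring is acceptable. By (6), it suffices to find the sets $F_j$ in the contracted graphs, with $F_j$ containing exactly those edges $p_i,q_i$ that have color $j$.

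Suppose first that two of the sets, say $Y_1$ and $Y_2$, are adjacent. As there is no bridge, they are joined by exactly one edge, and $d_Z(Y_1\cup Y_2)=2$. By maximality, $Z\setminus(Y_1\cup Y_2)=Y_3$. So $y_1,y_2,y_3$ form a triangle. Give color $j$ to the side opposite $y_j$. This side is removable in the contracted $G_j$, since both new edges are parallel to it.

Otherwise $Z'=Z\setminus(Y_1\cup Y_2\cup Y_3)$ is a 6-set whose boundary consists of the edges $p_i,q_i$. Delete the edges $p_{j-1},q_{j+1}$ of color $j$ from the contracted $G_j$. Outside $Z'$ there remain a path through $y_j$ and a path through $y_{j+1},y_{j-1}$ with its middle edge doubled. So it suffices to find the required sets for the graphs $G'_j$ obtained from $G[Z']$ by linking

$$\{p_j,q_j\}\quad\text{and}\quad\{p_{j+1},q_{j-1}\}.$$

No tight set $W\subseteq Z'$ meets both $p_j$ and $q_j$, since $W\cup Y_j$ would contradict the maximality of $Y_j$.

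If $G[Z']$ has a bridge $b$, each of its shores therefore meets one edge from each $y_j$. Name the edges at one shore $p_1,p_2,p_3$. After both shores are contracted, $G'_j-b$ consists of two parallel edges. As $j$ varies, it uses at each shore the three pairs that avoid $b$. Put $b$ in every $F_j$ and expand both shores by Lemma 3(a).

Now suppose that $G[Z']$ has no bridge. Form an auxiliary graph on the six elements of $\delta(Z')$, whose edges are the three pairs $\{p_j,q_j\}$ and the tight pairs of $Z'$. It is a union of two edge-disjoint matchings. Unless it is a 6-cycle, its components are paths and 4-cycles. In that case we can choose the names so that each tight pair consists of two $p$'s or two $q$'s. None of $\{p_j,q_j\}$, $\{p_{j+1},q_{j-1}\}$, $\{p_{j-1},q_{j+1}\}$ is then tight. Each $G'_j$ is good by Lemma 4(b), which gives the required sets.

If the auxiliary graph is a 6-cycle, choose the names so that the tight pairs are $P'_j=\{p_{j-1},q_{j+1}\}$. Then $G'_j$ links $P'_{j+1}=\{p_j,q_{j-1}\}$ to $P'_{j-1}=\{p_{j+1},q_j\}$. The induction hypothesis applies to $Z'$. ∎

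Let $Z$ be a 6-set with its boundary edges labeled $s_1,\dots,s_6$, with indices modulo six. Form $C(Z)$ from $G[Z]$ by adding a cycle on new vertices $1,\dots,6$ and attaching the outer end of $s_i$ to $i$. We call the $s_i$ *spokes*, and write $h_i$ for the cycle edge from $i$ to $i+1$.

**Lemma 6.** *Suppose that no bridge of $G[Z]$ separates three consecutive spokes from the other three. Then $C(Z)$ has a random removable set that satisfies (3) and never contains a pair $\{s_i,s_{i+2}\}$.*

*Proof.* Define

$$A_i=\{s_i,s_{i+1},h_{i+2},h_{i+4}\},\qquad B_i=B_{i+3}=\{s_i,s_{i+3},h_{i+1},h_{i+4}\}.$$

Deleting either set leaves two paths outside $Z$, which together cover the vertices $1,\dots,6$:

- for $A_i$, they join $s_{i+2}$ to $s_{i+5}$ and $s_{i+3}$ to $s_{i+4}$;
- for $B_i$, they join $s_{i-1}$ to $s_{i+1}$ and $s_{i+2}$ to $s_{i+4}$.

Each of the families

$$\{B_1,B_2,B_3\},\qquad\{A_i,A_{i+3},B_{i+2}\}\tag{8}$$

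partitions the twelve edges outside $G[Z]$. No $A_i$ or $B_i$ contains a forbidden pair of spokes. We use induction on $|Z|$.

**Case 1:** $G[Z]$ has a bridge $b$.

Contract its two tight shores. Up to a symmetry of the cycle, the spokes at one shore have indices $\{1,3,5\}$ or $\{1,2,4\}$. In the first case, delete $b$ and a uniformly chosen $A_i$. In the second, delete $b$ and a uniformly chosen one of $A_3,A_6,B_2$.

Both remaining paths always join the two contracted vertices, so a Hamilton cycle remains. Each spoke and cycle edge is deleted with probability $\frac13$. Each contracted vertex retains a uniformly distributed pair avoiding $b$. Expand both by Lemma 3(a).

In the remaining cases, $G[Z]$ has no bridge.

**Case 2:** Some pair $\{s_i,s_{i+2}\}$ is tight.

We may assume that it is $\{s_4,s_6\}$. Let $Y$ be its maximal tight set. Name the other edges of $\delta(Y)$ as $p,q$ so that $\{\{s_4,p\},\{s_6,q\}\}$ is not exceptional. Let $Z'=Z\setminus Y$, with $p$ as its fourth spoke and $q$ as its sixth.

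Suppose that $Z'$ satisfies the hypothesis of the lemma, and take the random set $F'$ given by induction. Every spoke meets a vertex of degree three, so it belongs to $F'$ with probability exactly $\frac13$. The set $F'$ never contains both $p$ and $q$. Thus it contains $p$, $q$, or neither, each with probability $\frac13$.

Add $s_4$ to $F'$ when it contains $p$, and add $s_6$ when it contains $q$. The resulting set is removable in $C(Z)/Y$. Indeed, the remaining graph comes from $C(Z')-F'$ by subdividing one edge, or by subdividing two and identifying the new vertices. Expanding $Y$ by Lemma 3(c) gives (3), and no forbidden pair of spokes is created.

Suppose instead that a bridge $b$ of $G[Z']$ separates two consecutive triples. Since $b$ is not a bridge of $G[Z]$, it separates $p$ from $q$. After reflecting the cycle and exchanging the names $p,q$ if necessary, the triples have indices $\{3,4,5\}$ and $\{6,1,2\}$. Then $Z$ is the disjoint union of three tight sets $Y,U,W$ with

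$$\delta(Y)=\{s_4,s_6,p,q\},\quad\delta(U)=\{s_3,s_5,p,b\},\quad\delta(W)=\{s_1,s_2,q,b\}.$$

Contract all three, and choose a row of the following table uniformly.

| Deleted edges | Pair at $Y$ | Pair at $U$ | Pair at $W$ |
|---|---|---|---|
| $A_3\cup\{q,b\}$ | $s_6,p$ | $s_5,p$ | $s_1,s_2$ |
| $A_6\cup\{p\}$ | $s_4,q$ | $s_3,s_5$ | $s_2,q$ |
| $B_2$ | $p,q$ | $s_3,b$ | $s_1,q$ |
| $A_5\cup\{q,b\}$ | $s_4,p$ | $s_3,p$ | $s_1,s_2$ |
| $A_2\cup\{p\}$ | $s_4,s_6$ | $s_5,b$ | $s_1,q$ |
| $B_1$ | $s_6,q$ | $p,b$ | $s_2,q$ |

By (8), every edge of the contracted graph is deleted in exactly two rows. Temporarily set aside the path from $s_4$ to $s_6$ in the third row, and the path from $s_3$ to $s_5$ in the sixth. In every row, what remains is 2-edge connected, and each contracted vertex has two or three edges, including its listed pair. Expand each contracted vertex by a subgraph fitting that pair, and then restore the path as an ear.

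The columns for $Y$ and $U$ list all six pairs once, so (5) applies. The column for $W$ lists each pair avoiding $b$ twice, so Lemma 3(a) applies. Every edge inside these sets is therefore used with probability at most $\frac23$.

**Case 3:** No pair $\{s_i,s_{i+2}\}$ is tight, and some opposite pair $\{s_i,s_{i+3}\}$ is not tight.

If no opposite pair is tight, take the first family in (8). Otherwise choose $i$ so that $\{s_i,s_{i+3}\}$ is tight and $\{s_{i+2},s_{i+5}\}$ is not, and take the second family. By Lemma 4(a), neither $\{s_i,s_{i+1}\}$ nor $\{s_{i+3},s_{i+4}\}$ is then tight.

For each member of the chosen family, its pair of deleted spokes is not tight, and neither are the two pairs joined by paths. Delete a uniformly chosen member, and regard the two paths as links. Lemma 4(b) lets us also delete each edge of $G[Z]$ with probability at least $\frac13$.

**Case 4:** All three opposite pairs $P_j=\{s_j,s_{j+3}\}$ are tight.

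The paths left by $B_j$ join $P_{j+1}$ to $P_{j-1}$. Take the sets $F_j$ from Lemma 5, choose $j$ uniformly, and delete $B_j\cup F_j$. ∎

We can now rule out all four configurations.

*Proof of Theorem 1.* The second assertion was proved in Section 2.1. For the first, we show that the minimal counterexample $G$ is good.

In the first three configurations of Lemma 2, $X$ is tight. Contract it to a vertex $0$. Label the vertices of degree two in $G[T]$ by $1,2,3,4$, and let $s_i$ be the edge $0i$. We describe subgraphs by listing their cycles.

Suppose that three 2-edge connected subgraphs of $G/X$ cover every edge exactly twice. Color each edge by the subgraph that omits it. If this coloring is acceptable at $X$, choose one of the subgraphs uniformly and expand it by (6). This shows that $G$ is good.

**Case 1:** $G[T]$ is the cycle $(1,2,3,4)$.

The three subgraphs

$$(0,3,2,1,4),\qquad(0,1,4,3,2),\qquad(0,1,2)\cup(0,3,4)$$

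cover every edge twice and give the pairing $\{\{s_1,s_2\},\{s_3,s_4\}\}$. Rotating the cycle gives a different pairing. At least one of the two is not exceptional.

**Case 2:** $G[T]=\Theta(2,2,3)$, with paths $u1v$, $u2v$ and $u34v$.

The three subgraphs

$$(0,2,v,1,u,3,4),\qquad(0,1,u,2,v,4,3),\qquad(0,1,v,4)\cup(0,2,u,3)$$

cover every edge twice and give the pairing $\{\{s_1,s_3\},\{s_2,s_4\}\}$. Exchanging $1$ and $2$ gives a different pairing. Again, one of the two is not exceptional.

**Case 3:** $G[T]=\Theta(1,3,3)$, with paths $uv$, $u12v$ and $u43v$.

Let $Q=\{s_1,s_3\}$ and $Q'=\{s_2,s_4\}$. The three subgraphs

$$(0,1,2,v,u,4,3),\qquad(0,2,1,u,v,3,4),\qquad(0,1,u,4)\cup(0,2,v,3)$$

cover every edge twice and give the pairing $\{Q,Q'\}$. So we may assume that this pairing is exceptional. Apply Lemma 3(b) with $P=\{s_1,s_2\}$ and $P'=\{s_3,s_4\}$, and choose a row of the following table uniformly.

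| Subgraph of $G/X$ | Omitted edges | Expansion of $0$ |
|---|---|---|
| $(0,1,2,v,u,4,3)$ | $s_2,s_4,1u,3v$ | $J_Q$ |
| $(0,2,1,u,v,3,4)$ | $s_1,s_3,2v,4u$ | $J_{Q'}$ |
| $(0,1,u,4,3,v,2)$ | $s_3,s_4,12,uv$ | $J_P$ |
| $(0,4,u,1,2,v,3)$ | $s_1,s_2,34,uv$ | $J_{P'}$ |
| $(0,1,2)\cup(0,4,u,v,3)$ | $1u,2v,34$ | $J_P$ |
| $(0,3,4)\cup(0,1,u,v,2)$ | $4u,3v,12$ | $J_{P'}$ |

In the last two rows, expand the first cycle and then add the second as an ear. Every row gives a 2-edge connected spanning subgraph of $G$. Each edge outside $G[X]$ is omitted in exactly two rows. Each edge of $G[X]$ is used with probability at most $\frac23$, by Lemma 3(b).

**Case 4:** $G[T]$ is a 6-cycle.

Here $G=C(X)$. A bridge of $G[X]$ separating consecutive triples of spokes would form a non-trivial 3-edge cut together with two edges of the cycle. Lemma 1(c) excludes this, so Lemma 6 applies.

In every case $G$ is good, a contradiction. ∎

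## 4 Concluding Remarks

For $k=2$, six is the largest number of odd vertices that guarantees (2). For even $k\ge4$ we have proved (2) only with at most two odd vertices, and we do not know whether it holds with four or six. Lemma 1 still applies, but its conclusion no longer leaves a short list of configurations.

Our proof also depends on parity, through (4) and (7). It does not decide whether Corollary 1 extends to 4-edge connected graphs of arbitrary degrees, with the hypothesis that $G-D$ is 3-edge connected. Finally, our results are existence statements. It would be useful to construct the convex combinations in polynomial time.
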